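# Exact Forgetting and Undecidable Uniform Ergodicity in Gaussian Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing bounds for Gaussian Glauber dynamics restrict the initialization, because a distant start is expected to take longer to forget. We ask when this restriction is needed. The random-scan chain mixes uniformly over all of $\mathbb R^p$ exactly when some finite sequence of single-site updates returns an exact sample from every start. We show that correlated Gaussians can have such sequences. A connected graph carries such a model if and only if it is not a tree, a cycle, or a complete graph, the single vertex excepted. On some graphs these models are dense in an open set. No algorithm recognizes them: uniform ergodicity is undecidable for rational $196\times196$ precision matrices, even arbitrarily close to the identity. The main difficulty is that a random scan performs every sequence of updates, including those that do not follow the encoded computation. We control these sequences with a model that is well conditioned over the reals and nearly singular over a $q$-adic field.

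## 1 Introduction

Glauber dynamics, or the random-scan Gibbs sampler, is a standard way to sample from a Gaussian graphical model (GGM). It is also a model of dependent data, and recent work recovers the graph from one trajectory without waiting for the chain to mix [1, 2, 3].

Tirukkonda and Dasarathy [1] give two such procedures. One has a recovery horizon logarithmic in the initialization potential $x^\top\Theta x$. The other has a guarantee that holds uniformly over all initializations. To compare learning with mixing, they define a mixing time over starts of potential at most $E$. They set the unrestricted worst case aside because the state space is unbounded.

Since a learner can be indifferent to the initialization, we ask whether the chain can be too. **For which precision matrices does the mixing time stay bounded as $E\to\infty$?**

One might guess that the coordinates must be independent. With two correlated coordinates, an update shrinks the influence of the start but never removes it. The guess fails from dimension four onward, because influences travelling along different paths can cancel exactly.

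Our contributions are the following.

- We give a connected four-dimensional GGM in which fifteen prescribed updates produce an exact sample from any start. Its random-scan chain is uniformly ergodic (Section 4).
- We show that uniformly ergodic models are dense in an open set of models on a fixed graph, in every dimension $p\ge4$ (Theorem 1).
- We determine exactly which graphs carry a uniformly ergodic model (Theorem 2).
- We prove that uniform ergodicity is undecidable in fixed dimension, with rational entries and arbitrarily weak interactions (Theorem 3). The unrestricted mixing time, when finite, therefore has no computable bound (Corollary 1).

**Paper organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 reduces the question to the vanishing of a matrix product. Section 5 treats graphs, Section 6 proves undecidability, and Section 7 discusses scope. The longer proofs are in the appendices.

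## 2 Related Work

**Convergence of Gaussian Gibbs samplers.** Spectral rates are classical [4, 5]. Ascolani, Lavenant and Zanella [6] prove entropy contraction under log-concavity. Total variation bounds appear in [2], under a Dobrushin condition, and in [1], which bounds the restricted mixing time from below. These results do not determine whether convergence is uniform in the start. Papaspiliopoulos and Roberts [7] classify the uniform and geometric ergodicity of two-block samplers for hierarchical models by the tails of the errors. We know of no earlier correlated Gaussian with a uniformly ergodic single-site sampler.

**Random products and finite termination.** Lyapunov exponents govern the mixing of other chains driven by random matrices, as in Crane and Lalley [8]. Part of Proposition 1 is an elementary instance of that principle. Exact termination of local updates has been studied for gossip averaging [9].

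**Undecidability.** Paterson [10] proved it undecidable whether a product of given $3\times3$ integer matrices can vanish. We adapt his encoding and use Neary's bound for Post's correspondence problem [11]. Tsitsiklis and Blondel [12] showed that Lyapunov exponents of general matrix families cannot be approximated. Undecidability is also known for quantum measurement sequences [13] and for the stability of constrained random walks [14]. Kozyakin [15] showed that the stability of asynchronous linear iterations has no semialgebraic criterion. Our matrices are much more constrained. They are the orthogonal projections along the vectors of a single basis, and that basis is nearly orthonormal.

## 3 Setup and Notation

### 3.1 The dynamics

Let $\Theta\succ0$ be a $p\times p$ precision matrix, $\Sigma=\Theta^{-1}$ and $\pi=\mathcal N(0,\Sigma)$. The graph of $\Theta$ has an edge $\{i,j\}$ exactly when $\Theta_{ij}\ne0$. We say that this graph *carries* $\Theta$.

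Updating vertex $i$ sends $x$ to $M_ix+\Theta_{ii}^{-1/2}\zeta e_i$, where $\zeta$ is a fresh standard Gaussian and
$$M_i=I-\Theta_{ii}^{-1}e_ie_i^\top\Theta .$$
A *schedule* is a finite sequence $\sigma=(\sigma_1,\dots,\sigma_t)$ of vertices. Put $M_\sigma=M_{\sigma_t}\cdots M_{\sigma_1}$. Each update preserves $\pi$, so running $\sigma$ from $x$ gives the law
$$\mathcal N\big(M_\sigma x,\ \Sigma-M_\sigma\Sigma M_\sigma^\top\big).\tag{1}$$
The random scan chooses vertices independently and uniformly. We write $P_\Theta$ for its kernel and $M^{(t)}$ for its product after $t$ steps.

### 3.2 Mixing times

Following [1], let
$$d_E(t)=\sup_{x^\top\Theta x\le E}\|P_\Theta^t(x,\cdot)-\pi\|_{\rm TV},\qquad t^{(E)}_{\rm mix}(\varepsilon)=\inf\{t:d_E(t)\le\varepsilon\}.$$
We allow $E=\infty$. The chain is *uniformly ergodic* if $d_\infty(t)\to0$.

### 3.3 The Euclidean picture

Rescaling coordinates, or changing their signs, conjugates all the $M_i$ by one matrix. We may therefore assume a unit diagonal when convenient.

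Choose a basis of unit vectors $v_1,\dots,v_p$ with Gram matrix $\Theta$, and identify $x$ with $\sum x_iv_i$. Then $\pi$ is standard Gaussian and $M_i=I-v_iv_i^\top$. The coordinates are $x_i=\langle v_i^*,x\rangle$, where $(v_i^*)$ is the dual basis.

Let $\mathcal S$ be the set of all $M_\sigma$, including $I$. In this picture, reversing a schedule transposes its matrix. Also, $M_\sigma$ preserves the length of a vector only if every factor fixes that vector.

## 4 Erasing Schedules

**Definition 1.** A schedule is *erasing* if $M_\sigma=0$. A model is *erasable* if it has an erasing schedule.

By (1), an erasing schedule returns an exact sample from every start.

**Proposition 1.** *For every $\Theta\succ0$ and every $t$,*
$$d_\infty(t)=\mathbb P(M^{(t)}\ne0).$$
*Hence the chain is uniformly ergodic if and only if $\Theta$ is erasable. Moreover, the almost sure limit $\gamma=-\lim_t t^{-1}\log\|M^{(t)}\|$ lies in $(0,\infty]$, and for every $\varepsilon\in(0,1)$,*
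$$\lim_{E\to\infty}\frac{t_{\rm mix}^{(E)}(\varepsilon)}{\log E}=\frac1{2\gamma}.$$

The proof is in Appendix A.

**Example.** Let
$$\Theta=\begin{pmatrix}2970&-80&-5&-4\\-80&3690&-5&4\\-5&-5&5&0\\-4&4&0&4\end{pmatrix}.$$
Eliminating the last two coordinates leaves the Schur complement $\left(\begin{smallmatrix}2961&-81\\-81&3681\end{smallmatrix}\right)$, so $\Theta\succ0$. The maps $M_i$ are
$$x_1\leftarrow\tfrac{80x_2+5x_3+4x_4}{2970},\quad x_2\leftarrow\tfrac{80x_1+5x_3-4x_4}{3690},\quad x_3\leftarrow x_1+x_2,\quad x_4\leftarrow x_1-x_2 .$$
The schedule
$$(3,4,1,2),\ (3,4,1,3,2),\ (3,4,1,2),\ (3,4)$$
is erasing. The first block sends $(x_1,x_2)$ to $\frac{x_1+9x_2}{2970}(9,1)$. The second sends $(9,1)$ to $\frac1{165}(9,-1)$, which the third sends to zero. The last block clears $x_3$ and $x_4$. Thus $d_\infty(t)\le(1-4^{-15})^{\lfloor t/15\rfloor}$.

## 5 Graphs That Carry an Erasable Model

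The three lemmas of this section and Theorem 1 are proved in Appendix B.

### 5.1 Obstructions

**Lemma 2.** *Let $p\ge2$. No model on a tree, a cycle, or a complete graph is erasable. On a tree, the range of every $M_\sigma$ contains a vector with no zero coordinate. On any connected graph, the erasable models have Lebesgue measure zero.*

In particular, the example has the smallest possible dimension.

### 5.2 Seeds

Call a model *sign-flipping* if some $M_\sigma$ has rank one and negative trace. A *seed* is a connected graph that carries an erasable, sign-flipping model. The sign flip lets us cancel the influence of one additional vertex.

**Lemma 3.** *A connected graph that contains a seed as an induced subgraph is a seed.*

We need two families of seeds. A *two-hub graph* has $p\ge4$ vertices and the following edges. Vertices $1$ and $2$ are adjacent, each of $4,\dots,p$ is adjacent to both of them, and vertex $3$ is adjacent to $1$ and possibly to $2$.

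**Theorem 1 (Density).** *Let $A$ be the adjacency matrix of a two-hub graph, and let $\epsilon>0$ be sufficiently small. Among unit-diagonal models on that graph, $I+\epsilon A$ has a neighborhood in which erasable, sign-flipping models are dense.*

A *fork* is the star $K_{1,3}$ with one leg extended to a path of any length at least one. Its *tip* is the end of that leg.

**Lemma 4.** *Adding to a fork a vertex adjacent to the tip and to at least one other vertex gives a seed.*

### 5.3 The characterization

**Theorem 2.** *A connected graph with at least two vertices carries a GGM with uniformly ergodic Glauber dynamics if and only if it is not a tree, a cycle, or a complete graph.*

*Proof.* By Proposition 1 and Lemmas 2 and 3, it suffices to find an induced seed in every other connected graph.

Suppose the graph has a triangle, and take a maximal clique containing it. Some outside vertex $w$ is adjacent to a clique vertex $i$. By maximality, $w$ is not adjacent to some clique vertex $j$. Together with a third clique vertex, $w,i,j$ induce a two-hub graph, and Theorem 1 applies.

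Otherwise, let $C$ be a shortest cycle. It is induced and has length $n\ge4$. Some $w\notin C$ is adjacent to some $o\in C$. If $n\ge5$, minimality leaves $w$ no other neighbor in $C$. If $n=4$, its only other possible neighbor is opposite $o$. Let $a$ be at distance two from $o$ along $C$. Then $(C\cup\{w\})\setminus\{a\}$ induces a fork, and $a$ is adjacent to its tip and to another of its vertices. Lemma 4 applies. ∎

A disconnected model is erasable exactly when all its components are, and a single vertex is erasable. So the theorem settles every graph.

## 6 Undecidability

Throughout this section $q=101$. We write $\mathbb Q_q$ for the $q$-adic field, with $|q|_q=1/q$, and put $E_{11}=e_1e_1^\top$. Congruences are between $q$-adic integers. The lemmas are proved in Appendix C.

### 6.1 A bipartite model

Split $196$ vertices into sides $L$ and $R$. Divide each side into seven groups of $14$ vertices, called $L_0,\dots,L_6$ and $R_0,\dots,R_6$. For $1\le g\le6$, put $T_g=L\setminus L_g$ and $S_g=R\setminus R_g$.

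Give vertex $r$ a weight $w_r$ and a three-dimensional vector $b_r$. Define
$$\Theta_{rr}=w_r,\qquad \Theta_{rs}=-w_rw_s\,b_r^\top b_s\quad(r,s\text{ on opposite sides}),\tag{2}$$
with all other entries zero. For a set $T$ within one side, put $Q_T=\sum_{r\in T}w_rb_rb_r^\top$. Put $K=I-Q_LQ_R$.

The *field* of a side is $\sum w_sx_sb_s$, summed over that side. The map $M_r$ sets $x_r=b_r^\top z$, where $z$ is the field of the opposite side.

A *round* is a maximal run of updates on one side. Only the set of vertices updated in it matters. A round is *full* if that set is the whole side, and *partial* otherwise. A *checkpoint* is a full round followed by another full round. A *segment* consists of the rounds from one checkpoint up to, but excluding, the next.

Let a segment have rounds $U_1,\dots,U_\ell$. Let $z_0$ be the field read in round $1$, and let $z_k$ be the field of the updated side after round $k$. Then $z_1=Q_{U_1}z_0$. For $k\ge2$ we have $z_k-z_{k-2}=D_kz_0$, where
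$$D_2=Q_{U_2}Q_{U_1}-I,\qquad D_k=Q_{U_k}D_{k-1}+\sum_{\substack{i=k-3,\,k-5,\dots\\ i\ge2}}Q_{U_{k,i}}D_i\quad(k\ge3),\tag{3}$$
and $U_{k,i}=U_k\setminus(U_{k-2}\cup U_{k-4}\cup\dots\cup U_{i+1})$. Indeed, an updated vertex responds to all changes in the opposite field since its own previous update.

Thus $z_\ell=Xz_0$ for a *transfer matrix* $X$ that is polynomial in $(w,b)$. Suppose $Q_L,Q_R\succ0$, so that the $b_r$ on each side span $\mathbb R^3$. Then a schedule that begins and ends with two full rounds is erasing exactly when the product of its transfer matrices is zero.

*Instruction $g$* is the segment $(L,R,T_g,S_g)$, and *reversed instruction $g$* is $(R,L,S_g,T_g)$. Their transfer matrices are
$$X_g=Q_RQ_L-Q_{S_g}Q_{T_g}K^\top,\qquad X_g'=Q_LQ_R-Q_{T_g}Q_{S_g}K .\tag{4}$$
They satisfy $KX'_g=X_g^\top K$. All other segments are *stray*.

### 6.2 Three ingredients

The first ingredient is Paterson's encoding, adjusted to meet a sign condition and a congruence.

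**Lemma 5.** *The following problem is undecidable. The input consists of integer $3\times3$ matrices $A_1,\dots,A_5\equiv I\pmod q$ and integer vectors $\phi,\psi$ with $\phi_1=\psi_1=1$. The matrices $A_1,\dots,A_5$ and $A_6:=\psi\phi^\top$ all have positive diagonals. The question is whether $\phi^\top A\psi=0$ for some product $A$ of $A_1,\dots,A_5$, possibly empty.*

The second ingredient makes all stray segments look alike modulo $q$. Write $c(T)=\sum_{r\in T}c_r$.

**Lemma 6.** *There are numbers $c_r\in\mathbb Q_q$ with*
$$c(L)=1,\quad c(R)=1-q^2,\quad c(T_g)c(S_g)=q^{-2}-1,\quad |c(T)|_q=q\ \text{ for every partial round }T,\tag{5}$$
*and a $q$-adic neighborhood $\mathcal N$ of the point $(w_r,b_r)_r=(c_r,e_1)_r$ with the following properties. On $\mathcal N$, the matrix $K$ is invertible and every $b_r^\top b_s$ is nonzero. For every stray segment, each of $X$, $KX$, $XK^{-1}$ and $KXK^{-1}$ is a nonzero multiple of a matrix congruent to $E_{11}$ modulo $q$.*

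We fix $\mathcal N$ once, as a product of balls with rational centers. The third ingredient places the instructions inside it.

**Lemma 7.** *Let $A_1,\dots,A_6$ be rational $3\times3$ matrices with positive diagonals, and let $\epsilon>0$. There are rational parameters $(w,b)\in\mathcal N$ and a rational $\nu>0$ such that $X_g=\nu A_g$ for all $g$, every $w_r$ is positive, and $Q_L,Q_R$ are positive definite with trace less than $\epsilon$.*

### 6.3 The reduction

**Theorem 3.** *Fix a rational $\epsilon\in(0,1/196)$. Consider rational precision matrices with graph $K_{98,98}$ and $\max_{i,j}|(\Theta-I)_{ij}|<\epsilon$. No algorithm decides whether the Glauber dynamics of such a matrix is uniformly ergodic.*

*Proof.* Take an instance from Lemma 5. The conditions of Lemma 7 can be checked exactly on rational data, so we can find a solution by enumeration. Form $\Theta$ by (2). Its normalized off-diagonal entries satisfy
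$$\sqrt{w_rw_s}\,|b_r^\top b_s|\le\sqrt{\operatorname{tr}Q_L\operatorname{tr}Q_R}<\epsilon .$$
Hence $\Theta\succ0$, and a rational diagonal rescaling puts it in the stated class. We show that $\Theta$ is erasable exactly when the instance has a solution.

If $\phi^\top A\psi=0$, then $A_6AA_6=0$. The corresponding instructions, followed by the rounds $L,R$, form an erasing schedule.

Now suppose there is no solution, and take any schedule. Add the rounds $(L,R,T_6,S_6,L,R)$ at both ends. If the original schedule were erasing, the longer one would be too.

At each checkpoint on side $R$, use $Kz$ in place of the field $z$. By (4) and Lemma 6, every transfer matrix becomes a nonzero multiple of one of the following:

- $A_g$, for an instruction, which runs between checkpoints on $L$;
- $A_g^\top$, for a reversed instruction, which runs between checkpoints on $R$;
- a matrix congruent to $E_{11}$, for a stray segment.

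Cut the product at its factors $A_6=\psi\phi^\top$ and $A_6^\top$. Up to a nonzero constant, it equals $A_6$ times a product of scalars $u^\top Wv$. Here $u,v\in\{\phi,\psi\}$, and $W$ is the product between two consecutive cuts.

If $W$ contains a stray factor, then $W\equiv E_{11}$, so $u^\top Wv\equiv1\pmod q$. Otherwise its factors and the two cuts all have the same orientation. The scalar is then $\phi^\top A\psi$ for a product $A$ of $A_1,\dots,A_5$, which is nonzero by assumption. So no schedule is erasing. Proposition 1 completes the proof. ∎

**Corollary 1.** *On the class of Theorem 3, no computable function of $\Theta$ bounds $t_{\rm mix}^{(\infty)}(1/4)$ whenever the latter is finite. Also, no algorithm computes $\lim_{E\to\infty}t^{(E)}_{\rm mix}(1/4)/\log E$ to an accuracy given in its input.*

*Proof.* If $d_\infty(t)\le1/4$, some schedule of length $t$ is erasing. A computable bound would therefore reduce erasability to a finite search.

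For the second claim we argue as in [12]. Let $m\ge2$ be a common denominator of the entries of the $M_i$. If $\Theta$ is erasable, the limit is zero. Otherwise $\|M^{(t)}\|\ge m^{-t}$, and the limit is at least $1/(2\log m)$. An accurate approximation would distinguish the two cases. ∎

## 7 Discussion

The restriction on the potential in [1] is necessary for every correlated model on a tree, a cycle, or a complete graph. On every other connected graph it can be dropped for some models, and no algorithm identifies them in general. By contrast, the relaxation time of a unit-diagonal model is simply $p/\lambda_{\min}(\Theta)$ [1, 4]. It is close to $p$ throughout the class of Theorem 3 when $\epsilon$ is small.

Since $M_i$ is also the error map of a Gauss–Seidel step, the same theorems describe when randomized Gauss–Seidel terminates exactly from every start.

Erasure requires exact cancellation. Erasable models have measure zero even where they are dense, and we do not claim that their uniform mixing times are short. We have not optimized the dimension $196$, and we do not know whether erasability is decidable in dimension four.

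# Appendices

## A Proof of Proposition 1

The law $P_\Theta^t(x,\cdot)$ is a mixture of the laws (1). The components with $M_\sigma=0$ equal $\pi$, so $d_\infty(t)\le\mathbb P(M^{(t)}\ne0)$.

Conversely, choose $x$ outside the kernels of the finitely many nonzero $M_\sigma$ of length $t$. For every ball $B$,
$$P_\Theta^t(nx,B)\to\mathbb P(M^{(t)}=0)\,\pi(B)\qquad(n\to\infty).$$
Letting $B$ grow proves equality. An erasing schedule, if one exists, almost surely occurs in the random scan. This gives the criterion.

Now use the Euclidean picture. For bounded i.i.d. matrices, $t^{-1}\log\|M^{(t)}\|$ converges almost surely to a constant in $[-\infty,\infty)$ [16]. The block $(1,\dots,p)$ has norm less than one and occurs with positive frequency, so $\gamma>0$.

Put $t=\lceil c\log E\rceil$ with $c>0$. If $2c\gamma>1$, then $\sqrt E\|M^{(t)}\|\to0$ in probability, and (1) gives $d_E(t)\to0$.

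If $2c\gamma<1$, then $\sqrt E\|M^{(t)}\|\to\infty$. Take $x$ uniform on the sphere of radius $\sqrt E$, independently of the scan. For a top right singular vector $z$ of $M^{(t)}$,
$$\|M^{(t)}x\|\ge\|M^{(t)}\|\,|\langle x,z\rangle|\to\infty$$
in probability. The covariance in (1) is at most $I$, so the averaged law escapes every ball. By convexity, $d_E(t)\to1$. Since $d_E$ is nonincreasing, the limit follows. ∎

## B Proofs for Section 5

All models in this appendix have unit diagonal.

### B.1 Proof of Lemma 2

Suppose the graph is connected and all off-diagonal entries are nonpositive. Then updates preserve strict positivity of all coordinates. Sign changes put every tree in this form, which proves both claims about trees.

On any connected graph, it also follows that $M_\sigma$ is a nonzero polynomial function of the edge weights. There are countably many schedules, so the erasable models form a null set.

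On a cycle, sign changes give either the preceding form or one in which $\Theta_{1p}$ is the only positive edge entry. In the second case, follow two states at once and regard their $i$th coordinates as a vector $z_i\in\mathbb R^2$. Extend by $z_{i+p}=-z_i$. Start with nonzero vectors whose arguments satisfy $\theta_i<\theta_{i+1}$ and $\theta_{i+p}=\theta_i+\pi$. An update replaces $z_i$ by a positive combination of $z_{i-1}$ and $z_{i+1}$. Since $p\ge3$, we have $\theta_{i+1}-\theta_{i-1}<\pi$. The new vector is therefore nonzero and lies strictly between its neighbors, so the configuration never vanishes.

On a complete graph, $v_j\notin v_i^\perp$ for all $i,j$. Hence $M_j$ is injective on the range of $M_i$, and every product has rank at least $p-1$. ∎

### B.2 Adding a vertex, and proof of Lemma 3

Work in the Euclidean picture. Choose a unit vector $y$ in the old space, a new orthogonal unit vector $\xi$, and $s\in(0,1)$. Add a vertex $a$ with
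$$v_a=-\sqrt s\,y+\sqrt{1-s}\,\xi .$$
If $y\propto\sum\beta_iv_i^*$, the neighbors of $a$ are the $i$ with $\beta_i\ne0$. In the new model $\xi\propto v_a^*$, and an old product $W$ acts as $\widehat W=W\oplus1$.

Put $\omega=\sqrt{1-s}\,y+\sqrt s\,\xi$. For $z$ in the old space, put $z_\perp=z-\langle y,z\rangle y$. Then
$$M_a\xi=\sqrt s\,\omega,\qquad M_az=z_\perp+\sqrt{1-s}\,\langle y,z\rangle\,\omega .\tag{6}$$

*Proof of Lemma 3.* It suffices to add one vertex with a prescribed nonempty set of neighbors. Fix a suitable $y$.

For every $z\ne0$, the set $\mathcal Sz$ spans the old space. Indeed, its span is invariant and contains $z-M_iz=\langle v_i,z\rangle v_i$ for each $i$. So it contains some $v_i$, and then every $v_j$ by connectivity.

Let $N\in\mathcal S$ have rank one and negative trace. Its trace lies in $(-1,0)$ by Section 3.3. By the spanning property and transposition, $\langle y,W_2NW_1y\rangle\ne0$ for some $W_1,W_2\in\mathcal S$. Replacing $N$ by its powers gives $W,W'\in\mathcal S$ with
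$$\langle y,W'y\rangle<\langle y,Wy\rangle<0 .$$

The old erasing schedule now acts as $\xi\xi^\top$. By (6),
$$\xi\xi^\top M_a\widehat WM_a\,\xi\xi^\top=s\big[(1-s)\langle y,Wy\rangle+s\big]\,\xi\xi^\top .$$
Choose $s\in(0,1)$ so that the bracket vanishes. The new model is erasable. With $W'$ in place of $W$ the bracket is negative, so the model is also sign-flipping. ∎

### B.3 Proof of Theorem 1

Put $c=-\Theta_{12}$ and $b_r=-(\Theta_{1r},\Theta_{2r})^\top$ for $r\ge3$. Write $b=b_3$, $Q_0=\sum_{r\ge4}b_rb_r^\top$ and $Q=Q_0+bb^\top$. The sweep $(3,\dots,p,1,2)$ acts on $(x_1,x_2)$ by
$$G=C\,(Q+c\,e_1e_2^\top),\qquad C=\begin{pmatrix}1&0\\c&1\end{pmatrix}.$$
Thus
$$\operatorname{tr}G=\operatorname{tr}Q+c^2+cQ_{12},\qquad\det G=\det Q-cQ_{12}.$$
Define $G_0$ in the same way from $Q_0$.

At $I+\epsilon A$, both determinants are at least $\epsilon^3$ and both traces are $O(\epsilon^2)$. So throughout a neighborhood, $G_0$ and $G$ have eigenvalues $\rho_0e^{\pm\mathrm i\theta_0}$ and $\rho e^{\pm\mathrm i\theta}$, with moduli in $(0,1)$ and angles in $(0,\pi)$.

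The rational function $4\cos^2\theta_0=(\operatorname{tr}G_0)^2/\det G_0$ does not involve $b$. It is nonconstant in $c$, since the degrees of its numerator and denominator are four and at most one. Similarly, $4\cos^2\theta$ is nonconstant in $\Theta_{13}$, with degrees four and at most two. Hence $(c,\Theta_{13})\mapsto(\theta_0,\theta)$ is a local diffeomorphism at a dense set of models. Fix one such model and vary only these two entries.

Run one full sweep, followed by $n-1$ sweeps that omit vertex $3$. With $u=(I-G_0)^{-1}Cb\ne0$, this acts on $(x_1,x_2)$ by
$$N_n=ub^\top+G_0^n(I-ub^\top).$$
Let $J$ be the adjugate of $ub^\top$. It has rank one and satisfies $ub^\top J=0$. Expanding the determinant gives $\det N_n=\operatorname{tr}(G_0^nJ)+O(\rho_0^{2n})$. Therefore
$$\rho_0^{-n}\det N_n=a_0\cos(n\theta_0+\varphi_0)+o(1),\qquad \rho^{-n}\operatorname{tr}(G^nN_n)=a\cos(n\theta+\varphi)+o(1),$$
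locally uniformly, with continuous amplitudes and phases. The amplitudes are positive because $J$ and $ub^\top$ have rank one, while $G_0$ and $G$ have no real eigenvector.

For large $n$, there is thus a square of side $\pi/n$ in the $(\theta_0,\theta)$ plane, within $O(1/n)$ of our model, with the following property. The first function has opposite signs on one pair of opposite sides, and the second has opposite signs on the other pair. By the Poincaré–Miranda theorem, two such continuous functions have a common zero in the square.

At that zero, $N_n$ has rank one and
$$N_nG^nN_n=\operatorname{tr}(G^nN_n)\,N_n=0 .$$
Updating $3,\dots,p$ completes an erasing schedule.

Finally, $m\mapsto\rho^{-m}\operatorname{tr}(G^mN_n)$ is a nonzero sinusoid with frequency in $(0,\pi)$, so it takes a negative value. The corresponding schedule, followed by $3,\dots,p$, has rank one and negative trace. ∎

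### B.4 Proof of Lemma 4

We first show that every fork, with tip $i$, carries a model with three properties.

(a) $\mathcal S$ contains a symmetric matrix $G$ of rank two whose nonzero eigenvalues satisfy $1>\lambda_1>-\lambda_2>0$. Write $r_1,r_2$ for the corresponding unit eigenvectors and $\Pi$ for their span.

(b) $\Pi$ is spanned by $v_i^*$ and a vector $z^\circ$ whose only zero coordinate is the $i$th. Moreover, $v_i^*$ is not an eigenvector of $G$.

(c) Some rank-one element of $\mathcal S$ has its range in $\Pi$, and this range is not an eigenline of $G$.

**The star.** Take center $o$, leaves $1,2,3$, tip $3$, and edge entries $-1/2$. Let $G$ be the product for the schedule
$$(1,2,o,1,3,o,2,3,o,1,2).$$
It factors on both sides through the projection onto $\Pi=\{v_1,v_2\}^\perp$. Reversing the schedule has the same effect as exchanging leaves $1$ and $2$, and this exchange fixes $\Pi$ pointwise. So $G$ is symmetric.

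In the coordinates $(x_o,x_3)$ on $\Pi$, direct computation gives $G=\frac18\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$. Its eigenvalues are $(2\pm\sqrt5)/8$, so no rational line is an eigenline. Property (b) holds with $z^\circ=(1,\frac12,\frac12,0)$, in the order $o,1,2,3$. Property (c) holds for $M_1M_2M_3$.

**Restoring rank one.** Assume (a)–(c), and add a vertex as in B.2 with $\langle y,r_2\rangle\ne0$.

Multiply the element in (c) by a high power of $G$, and multiply the result by its transpose. This gives $F=\mu zz^\top\in\mathcal S$ with $0<\mu<1$. Here $z\in\Pi$ is a unit vector as close to $r_1$ as we wish, and $\langle z,r_2\rangle\ne0$. In the orthonormal pair $(z,\xi)$, the map $\widehat F$ is $D=\operatorname{diag}(\mu,1)$. It vanishes on the orthogonal complement of this pair.

For symmetric $W\in\mathcal S$, let $Y(W)$ be the compression of $M_a\widehat WM_a$ to $(z,\xi)$. Then $DY(W)D$, extended by zero, is a product in the new model. By (6),
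$$\begin{aligned}
&Y_{11}=\langle z,Wz\rangle+O(s),\qquad Y_{12}=\sqrt{s(1-s)}\,\big(\langle z,Wy\rangle+O(s)\big),\qquad Y_{22}=O(s),\\
&\det Y=s\big[(1-s)\Delta(W)+s\langle z_\perp,Wz_\perp\rangle\big].
\end{aligned}\tag{7}$$
The implied constants are absolute, and $\Delta(W)=\langle z,Wz\rangle\langle y,Wy\rangle-\langle z,Wy\rangle^2$.

Fix $z$ close enough to $r_1$. For odd $k$,
$$\Delta(G^k)=(\lambda_1\lambda_2)^k\big(\langle z,r_1\rangle\langle y,r_2\rangle-\langle z,r_2\rangle\langle y,r_1\rangle\big)^2<0 .$$
Also $\langle z_\perp,G^kz_\perp\rangle=\lambda_1^k(\langle z_\perp,r_1\rangle^2+o(1))$, where $\langle z_\perp,r_1\rangle$ is close to $1-\langle y,r_1\rangle^2>0$.

For large odd $k$, a unique $s\in(0,1)$ therefore makes $Y(G^k)$ singular. It is continuous in $y$ and satisfies $s=O(|\lambda_2|^k)=o(\lambda_1^k)$. We always choose this $s$. Then (7) gives
$$N:=DY(G^k)D=\alpha\alpha^\top,\qquad\alpha_1>0,\qquad \frac{\alpha_2}{\alpha_1}=\frac{\sqrt{s(1-s)}}{\mu}\left(\frac{\langle y,r_1\rangle}{\langle z,r_1\rangle}+o(1)\right).\tag{8}$$
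The choice of $z$ and these estimates are uniform on compact sets of $y$ with $\langle y,r_2\rangle\ne0$.

**Lengthening the fork.** Take $y\propto v_i^*$. By (b), both $\langle y,r_1\rangle$ and $\langle y,r_2\rangle$ are nonzero. For $z$ near $r_1$, we have $\langle z,Gz\rangle>0$ and $\langle z,Gy\rangle\ne0$.

Let $G'=DY(G)D$. For large $k$, (7) shows that $G'$ has negative determinant and a nonzero off-diagonal entry. It tends to $\operatorname{diag}(\mu^2\langle z,Gz\rangle,0)$. So $G'$ satisfies (a), and $\xi$ is not an eigenvector.

By Lemma 2, the only zero coordinate of $z$ is the new one, which gives (b). By (8), $\alpha_1\alpha_2\ne0$. The products $D^jN$ thus have infinitely many different ranges, which gives (c).

**Closing a cycle.** Let $B\neq\emptyset$ be the set of required neighbors other than the tip. Let $y(t)$ be the unit vector in the direction
$$t\,v_i^*+\sum_{u\in B}z^\circ_u\,v_u^* .$$
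By (b), $\langle y(t),r_1\rangle$ changes sign at some $t_0$. Since $\langle y(t_0),z^\circ\rangle>0$, we have $\langle y(t_0),r_2\rangle\ne0$.

Choose $z$ as above. Then $\langle y(t_0),z\rangle\ne0$. Fix a small closed interval around $t_0$ on which $\langle y(t),z\rangle\ne0$ and (8) is uniform. For large odd $k$, $\alpha_2$ has opposite signs at its endpoints.

Put $\chi=Y(I)\alpha$. By (7) and (8),
$$\chi_1/\alpha_1=1+O(s),\qquad\chi_2/\alpha_1=\sqrt{s(1-s)}\,\big(\langle y,z\rangle+O(s)\big).$$
Fix $k$ so large that $\chi_1>0$ and $\chi_2\ne0$ throughout the interval. Now
$$NM_a\widehat F^{\,j}N=h_j(t)\,N,\qquad h_j=\mu^j\chi_1\alpha_1+\chi_2\alpha_2 .$$
For every large $j$, the function $h_j$ changes sign on the interval, and so has a zero $t_j$. The model at $t_j$ is erasable.

For $j'>j$ we have $h_{j'}(t_j)=(\mu^{j'}-\mu^j)\chi_1\alpha_1<0$. So this model is sign-flipping, and the $t_j$ are distinct. Choosing $t_j\ne0$ gives exactly the required graph. ∎

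## C Proofs for Section 6

### C.1 Proof of Lemma 5

Given five pairs $(u_g,v_g)$ of words over $\{1,2\}$, it is undecidable whether some nonempty sequence of indices gives equal concatenations [11].

Let $[u]$ be the value of $u$ in base $q+1$. The digits are nonzero, so this map is injective. We may try each first pair in turn, and we may exchange the two lists. It is therefore undecidable whether a solution begins with pair $1$, even assuming $[u_1]>[v_1]$.

Put
$$\Psi(u,v)=\big(1,\ q([u]-[v_1])-2,\ q([v]-[v_1])-1\big)^\top,\qquad\psi=\Psi(u_1,v_1),\qquad\phi=(1,1,-1)^\top .$$
Then $\phi^\top\Psi(u,v)=q([u]-[v])$, and $\psi\phi^\top$ has positive diagonal.

The second coordinate of $\Psi$ is $x=q[u]-k$ for a fixed integer $k$. Appending a word $u_g$ of length $\ell$ sends it to
$$(q+1)^\ell x+\big((q+1)^\ell-1\big)k+q[u_g].$$
The third coordinate behaves in the same way. Hence $\Psi(uu_g,vv_g)=A_g\Psi(u,v)$ for an integer matrix $A_g\equiv I\pmod q$ with positive diagonal. ∎

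### C.2 Proof of Lemma 6

**Choice of weights.** On the hyperplane $c(L)=1$, use as affine coordinates the six numbers $a_g=c(T_g)$ and thirteen weights from each group. Do the same on $c(R)=1-q^2$, and impose $c(S_g)=(q^{-2}-1)/a_g$. Every $c_r$ is then a Laurent polynomial in the free coordinates.

Restrict to the open set where $qa_g\equiv-1$ and each free weight satisfies $qc_r\equiv1/14$ modulo $q$. The remaining weight in a group then satisfies $qc_r\equiv1/14$, except in $L_0$ and $R_0$, where $qc_r\equiv-97/14$. For a partial round $T$, the number $14q\,c(T)$ is congruent to $|T|$ or $|T|-98$. Neither is zero modulo $101$, so (5) holds.

At the base point $(w_r,b_r)=(c_r,e_1)$, every transfer matrix is a multiple of $E_{11}$. A segment with exactly two partial rounds has one of two forms, and (3) gives its multiplier:
$$\begin{aligned}
(U_1,U_2,T,S):&\quad 1-q^2-q^2c(T)c(S),\\
(U_1,U_2,T,U_2,T'):&\quad c(U_1)-q^2\big(c(T\cup T')+c(U_2)c(T)c(T')\big).
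\end{aligned}$$
The second has degree exactly two in the affine coordinates of one side, so it is not identically zero.

Suppose the first is identically zero, with $T\subset L$ and $S\subset R$ without loss of generality. Then $c(T)$ and $c(S)$ are nonconstant units of the Laurent ring, hence monomials. This forces $c(T)=\theta c(T_g)$ and $c(S)=\theta^{-1}c(S_g)$ for some $g$ and some constant $\theta$. Linear functionals that agree on an affine hyperplane missing the origin are equal. So $T=T_g$ and $S=S_g$, and the segment is not stray.

Finitely many nonzero Laurent polynomials cannot have zero sets covering an open set. We fix $c$ so that every stray segment with two partial rounds has a nonzero multiplier.

**Choice of neighborhood.** Say that $X$ has *order at most $j$* if $|X_{11}|_q\le q^j$ and every other entry has absolute value at most $q^{j-3}$. The order is *exactly $j$* if also $|X_{11}|_q=q^j$. Orders, exact or not, add under multiplication. Adding a matrix of order at most $j-1$ preserves exact order $j$.

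The following finitely many open conditions hold at the base point. Choose $\mathcal N$ so that they hold throughout.

1. $Q_L$ and $Q_R$ have exact order $0$, and $Q_T$ has exact order $1$ for partial $T$.
2. Let $(U_1,U_2)$ be $(L,R)$ or $(R,L)$, and let $T\subseteq U_1$. Then $Q_TD_2$ has order at most $-1$, and exact order $-1$ when $T$ is partial.
3. The transfer matrix of each stray segment with two partial rounds has an exact order.
4. $K=\operatorname{diag}(q^2,1,1)\,V$ with $V\equiv I\pmod{q^3}$, and every $b_r^\top b_s$ is nonzero.

**Segments of arbitrary length.** A segment of length one has exact order $0$. In any longer segment, $U_3$ and $U_\ell$ are partial, and no two consecutive rounds among $U_2,\dots,U_\ell$ are full.

Let $j_k$ count the partial rounds among the first $k$. We claim that $D_k$ has exact order $j_k-2$ for $3\le k\le\ell$.

Condition 2 gives the case $k=3$. For $k\ge4$, the first term of (3) has exact order $j_k-2$ by induction. The term indexed by $i$ has order at most $j_i-1$, by condition 2 if $i=2$ and by induction otherwise. If that term is nonzero, then $U_{k-2}$ is partial. At least one of $U_{k-1},U_k$ is partial as well. Thus $j_k\ge j_i+2$, and the term has smaller order than the first. This proves the claim.

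The transfer matrix $X$ is the sum of two parts. One is $Q_{U_1}$ or $Q_{U_2}Q_{U_1}$, which has exact order $0$. The other is $D_\ell+D_{\ell-2}+\cdots$, over indices at least $3$. It has exact order $j_\ell-2$, because $U_\ell$ is partial. So $X$ has an exact order when $j_\ell\ne2$, and condition 3 covers the remaining stray segments.

Multiplication by $V^{\pm1}$ preserves exact order. The entry $X_{11}$ exceeds the others in absolute value by a factor of at least $q^3$. It remains strictly largest if we multiply the first row by $q^2$, the first column by $q^{-2}$, or both. Dividing by that entry gives a matrix congruent to $E_{11}$. ∎

### C.3 Proof of Lemma 7

By (4), the equations to be solved are
$$Q_{S_g}Q_{T_g}=Z_g,\qquad Z_g:=(Q_RQ_L-\nu A_g)K^{-\top}.\tag{9}$$
Call a solution *regular* if three conditions hold:

- $K$ and all $Q_{T_g}$ are invertible;
- each $Z_g$ has a cyclic vector;
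- the first six matrices $b_rb_r^\top$ in each group form a basis of the symmetric matrices.

We parametrize the regular solutions, find one over $\mathbb R$ and one over $\mathbb Q_q$, and approximate both at once.

**Parametrization.** Suppose $u,Zu,Z^2u$ is a basis. For any vector $h$, define $H$ by $HZ^ju=(Z^\top)^jh$ for $j=0,1,2$. Cayley–Hamilton gives $HZ=Z^\top H$. The matrix $H$ is symmetric, because $(Z^iu)^\top HZ^ju$ depends only on $i+j$ (compare [17]). If $H$ is invertible, then $ZH^{-1}$ is symmetric too. Conversely, if $Z=H'H$ with $H,H'$ symmetric, then $H$ arises in this way from $h=Hu$.

The free parameters are the symmetric matrices $Q_L,Q_R$, the scalar $\nu$, vectors $u_g,h_g$, all the $b_r$, and the last eight weights in each group. Define $Q_{T_g}$ as the matrix $H$ for $(Z_g,u_g,h_g)$, and put $Q_{S_g}=Z_gQ_{T_g}^{-1}$. These determine the fourteen group sums by subtraction. A linear system then determines the first six weights in each group.

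This is a rational map with rational coefficients. Its values solve (9), and it attains every regular solution over $\mathbb R$ or $\mathbb Q_q$.

**A real solution.** Let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)=\operatorname{diag}(1,\delta,\delta^2)$ with $0<\delta<1$. For any matrix $A$, the equation $B'\Lambda+\Lambda B=A$ has a solution in symmetric matrices. Take $B_{ii}=B'_{ii}=A_{ii}/(2\lambda_i)$. For $i<j$, solve
$$\lambda_jB'_{ij}+\lambda_iB_{ij}=A_{ij},\qquad\lambda_iB'_{ij}+\lambda_jB_{ij}=A_{ji}.$$
As $\delta\to0$, these off-diagonal entries are $O(1/\lambda_i)$. Both $\Lambda^{1/2}B\Lambda^{1/2}$ and $\Lambda^{1/2}B'\Lambda^{1/2}$ therefore tend to $\frac12\operatorname{diag}(A_{11},A_{22},A_{33})$. Fix $\delta$ so that $B,B'\succ0$ for each $A=A_g$.

Now seek a solution of the form
$$Q_L=Q_R=\tau\Lambda,\qquad Q_{T_g}=\tau\Lambda-\tau^2B_g,\qquad Q_{S_g}=\tau\Lambda-\tau^2B'_g,\qquad\nu=\tau^3 .$$
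After division by $\tau^3$, the equation $X_g=\nu A_g$ reads
$$B_g'\Lambda+\Lambda B_g+\tau\big[(\Lambda-\tau B_g')(\Lambda-\tau B_g)\Lambda^2-B_g'B_g\big]=A_g .$$
At $\tau=0$ the left side is a surjective linear map of $(B_g,B_g')$. The implicit function theorem gives positive definite solutions for small $\tau>0$, converging as $\tau\to0$.

For small $\tau$, all group sums are positive definite and the traces of $Q_L,Q_R$ are below $\epsilon$. The matrices $K$ and $Q_{T_g}$ are invertible. Since $\tau^{-2}Z_g\to\Lambda^2$, each $Z_g$ has a cyclic vector.

To split a group sum, subtract eleven small positive rank-one matrices, the first six of which form a basis. The remainder is positive definite, and hence is a sum of three more. This gives a regular real solution that satisfies all the required inequalities.

**A $q$-adic solution.** For a small nonzero $\eta\in\mathbb Q_q$, take $\nu=0$ and
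$$Q_L=\operatorname{diag}(1,\eta,\eta^2),\qquad Q_R=\operatorname{diag}(1-q^2,\eta,\eta^2),\qquad Q_{T_g}=\operatorname{diag}(c(T_g),\eta,\eta^2).$$
Then $Z_g$ is diagonal with distinct entries. Put $Q_{S_g}=Z_gQ_{T_g}^{-1}$. By (5), each group sum tends to its value at the base point as $\eta\to0$. It remains to split these sums with $(w_r,b_r)$ close to $(c_r,e_1)$.

Number the vertices of a group $1,\dots,14$. For $r\le6$, take $w_r=c_r$ and choose $b_r$ near $e_1$ so that the $b_rb_r^\top$ form a basis. The remainder $H$ of the group sum is then as close as we wish to $c'E_{11}$, where $c'=c_7+\dots+c_{14}\ne0$.

Give $\mathbb Q_q^8$ the form $\langle x,y\rangle=\sum_{r=7}^{14}c_rx_ry_r$. The orthogonal complement of $\mathbf 1$ is nondegenerate and has dimension seven. Every nondegenerate quadratic form over $\mathbb Q_q$ in at least five variables has a nonzero isotropic vector [18, Ch. IV, Theorem 6]. So this complement contains two orthogonal hyperbolic planes. That is, it contains vectors $\xi_i,\xi_i'$ for $i=2,3$ with
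$$\langle\xi_i,\xi_j\rangle=\langle\xi_i',\xi_j'\rangle=0,\qquad\langle\xi_i,\xi_j'\rangle=\delta_{ij}.$$

Put $\theta=H_{11}/c'$ and $Y_{ij}=H_{ij}-H_{1i}H_{1j}/H_{11}$. For $\mu\ne0$, define
$$\beta_1=\mathbf 1,\qquad\beta_i=\frac{H_{1i}}{H_{11}}\mathbf 1+\mu\xi_i+\sum_{j=2}^3\frac{Y_{ij}}{2\mu\theta}\,\xi_j'\quad(i=2,3).$$
Then $\theta\langle\beta_i,\beta_j\rangle=H_{ij}$ for all $i,j$. For $r\ge7$, take $w_r=\theta c_r$ and $b_r=(\beta_1(r),\beta_2(r),\beta_3(r))^\top$. These satisfy $\sum_{r\ge7}w_rb_rb_r^\top=H$. Choose $\mu$ small first, and then take $H$ close to $c'E_{11}$. This gives a regular solution in $\mathcal N$.

**A rational solution.** By weak approximation, $\mathbb Q^n$ is dense in $\mathbb R^n\times\mathbb Q_q^n$ [18, Ch. III]. Choose rational free parameters that are close to those of the real solution in $\mathbb R$, and close to those of the $q$-adic solution in $\mathbb Q_q$. Their image under the parametrization solves (9) exactly. By continuity it lies in $\mathcal N$ and satisfies the strict real inequalities, including $\nu>0$. ∎
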